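# Upgrading Nodes for Minimum Spanning Trees: Ratio ln Δ + 2 + ε for Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the following network upgrading problem. Each node of an edge weighted graph has an upgrading cost, and the weight of an edge depends on how many of its endpoints are upgraded. A cheapest set of nodes is sought whose upgrade brings the weight of a minimum spanning tree down to a given bound $D$. Krumke et al. gave an $O(\log n)$-approximation for $n$-node graphs whose edge weights lie in a polynomially bounded range. Writing $\Delta$ for the maximum degree, we prove the following.

1. For every fixed $\varepsilon>0$, a deterministic polynomial time algorithm meets the bound $D$ at a cost of at most $\ln\Delta+2+\varepsilon$ times the optimum. Weights and costs may be arbitrary nonnegative integers. Moreover, $\Delta$ can be replaced by the larger of 2 and the cost weighted average degree of the upgraded nodes in an optimal tree.
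2. Unless $\mathsf P=\mathsf{NP}$, this ratio is optimal for large $\Delta$ up to an additive term $O(\ln\ln\Delta)$, even if $D$ may be exceeded by any factor.
3. When the budget is placed on the upgrading cost instead, the optimal tree weight can be attained with $\ln\Delta+2+\varepsilon$ times the budget.

**Keywords.** Approximation algorithms, Node upgrading, Spanning trees, Lagrangian relaxation, Submodular covering.

## 1 Introduction and Problem Formulation

### 1.1 Motivation

Better equipment at one node of a network speeds up all the links at that node, and a link may gain further when both of its ends are improved. Krumke et al. [KM+99] asked how cheaply a spanning tree of prescribed total delay can be obtained in this way.

Their algorithm repeatedly shrinks the gap between the current tree weight and the target. Its guarantee is about twice the logarithm of the initial gap. The guarantee therefore grows with the number of bits in the weights, and it grows with the size of the network even if all degrees are small. We remove both dependences and obtain the optimal leading constant.

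### 1.2 Preliminary Definitions

#### 1.2.1 Node upgrade model

We use the model of [KM+99], which extends that of Paik and Sahni [PS95]. Let $G=(V,E)$ be a connected simple graph with $n\ge3$ nodes and maximum degree $\Delta$. Node $v$ has an integer cost $c(v)\ge0$, and $c(W):=\sum_{v\in W}c(v)$. Edge $e$ has integer weights $d_0(e)\ge d_1(e)\ge d_2(e)\ge0$. All numbers are encoded in binary.

Once the set $W$ is upgraded, $e$ has weight $d_W(e):=d_i(e)$, where $i$ counts the endpoints of $e$ in $W$. We write $\mathrm{MST}(G,d_W)$ for the weight of a minimum spanning tree (MST) under $d_W$.

#### 1.2.2 Bicriteria approximation

**Definition 1 (Performance).** Suppose one objective is minimized subject to a budget on another. A polynomial time algorithm has *performance* $(\alpha,\beta)$ if, on every feasible instance, its solution is within a factor $\alpha$ of the optimum and uses at most $\beta$ times the budget.

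### 1.3 Problem Definition

**Definition 2 (Upgrading MST Problem).** Given $G,c,d_0,d_1,d_2$ and an integer $D\ge0$, minimize $c(W)$ subject to $\mathrm{MST}(G,d_W)\le D$.

**Definition 3 (Dual Upgrading MST Problem).** Given $G,c,d_0,d_1,d_2$ and a budget $C$, minimize $\mathrm{MST}(G,d_W)$ subject to $c(W)\le C$.

Feasibility of the first problem is tested by taking $W=V$, so we assume it. Fix any optimal set $W^*$, let $\mathrm{OPT}:=c(W^*)$, and fix any MST $T^*$ under $d_{W^*}$. Define
$$\bar\Delta:=\max\Big\{2,\ \frac1{\mathrm{OPT}}\sum_{v\in W^*}c(v)\deg_{T^*}(v)\Big\},$$
with $\bar\Delta:=2$ if $\mathrm{OPT}=0$. Clearly $\bar\Delta\le\Delta<n$.

## 2 Summary of Results and Related Work

### 2.1 Summary of Results

None of our results restricts the range of the weights or costs.

1. For every fixed $\varepsilon>0$, the Upgrading MST Problem has a deterministic algorithm with performance $(\ln\bar\Delta+2+\varepsilon,\,1)$ (Theorem 6). The ratio is thus constant whenever some optimal tree has bounded degree. For unit costs and $\mathrm{OPT}>0$ we have $\bar\Delta\le 2n/\mathrm{OPT}$, which gives the ratio $\ln(n/\mathrm{OPT})+3$.
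2. That algorithm enumerates sets of $O(\varepsilon^{-4})$ nodes, so its running time has a large exponent. A simpler version without this enumeration has performance $(\ln\Delta+O(\ln\ln\Delta),\,1)$ for $\Delta\ge3$ (Theorem 15).
3. Unless $\mathsf P=\mathsf{NP}$, the ratio cannot be reduced to $\ln\Delta-C_0\ln\ln\Delta$ for large $\Delta$, where $C_0$ is an absolute constant (Theorem 17).
4. For every fixed $\varepsilon>0$, the dual problem has an algorithm with performance $(1,\,\ln\Delta+2+\varepsilon)$ (Corollary 5).

### 2.2 Related Work

Let $D_0:=\max_e d_0(e)$ and $D_2:=\min_e d_2(e)$. The analysis in [KM+99] gives the ratio
$$(1+\varepsilon)^2\big(1+2\ln((n-1)(D_0-D_2))\big),$$
which is $O(\log n)$ when $D_0-D_2$ is polynomially bounded. We know of no better published guarantee for the problem. The same paper excludes the ratio $(1-\varepsilon)\ln n$ unless $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{O(\log\log n)})$. Under that assumption our leading constant is also optimal as a function of $n$. The variant that bounds the heaviest tree edge is treated in [KN+99].

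Non-metric $k$-median with an exact bound on the assignment cost is a special case. One joins the centers by a path of weight zero, and makes the edges from a center to its customers usable only when the center is upgraded. For $N$ customers, Chrobak et al. [CK+08] attain the optimal assignment cost with $O(k\log N)$ centers. Young [You25] needs only $(1+2\ln(N/k))k$ centers and asks whether the coefficient 2 can be lowered.

Partial set cover with arbitrary profits is another special case. For sets of size at most $s$, Könemann, Parekh and Segev [KPS06] obtain the ratio $(4/3+\varepsilon)H_s$ by Lagrangian relaxation, where $H_s$ is the harmonic number. Mestre [Mes08] shows that the factor $4/3$ is unavoidable when the algorithm for the relaxation is used as a black box. Our algorithm instead builds one node set that is good for all multipliers together.

We draw on several known ideas.

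- The assignment of tree edges to nodes in Lemma 9 is a rooted form of the claw decomposition of [KM+99].
- Greedily reducing the price of a simple completion is the scheme formulated by Nutov and Shalom [NS18]. The algorithm of [You25] also follows a greedy phase with a completion step.
- The analysis of greedy submodular covering goes back to Wolsey [Wol82]. Our potential is a relative of the multiplicative weights used for several submodular objectives by Udwani [Udw18]. See [BCK25] for recent work on covering a few submodular constraints.
- Lemma 13 is the Lagrangian exchange argument of Ravi and Goemans [RG96].
- Guessing the most expensive elements of an optimum is standard; see, for example, [RG96, KPS06].

The main new steps are the choice of multipliers in Section 4.4 and their use in two phases, which together keep the loss in the ratio additive.

## 3 Dual Problems and Approximability

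The following is a special case of [KM+99, Lemma 5].

**Lemma 4.** *An algorithm with performance $(\alpha,1)$ for the Upgrading MST Problem yields one with performance $(1,\alpha)$ for the dual problem.*

**Proof.** Call an integer $D$ accepted if the given algorithm returns a feasible set of cost at most $\alpha C$. Every $D$ that is at least the optimum of the dual problem is accepted. Regard $-1$ as rejected. Binary search between $-1$ and $\mathrm{MST}(G,d_\emptyset)$ finds an accepted $D$ for which $D-1$ is rejected. This $D$ is at most the optimum. □

Apply Theorem 6 below with $\varepsilon/2$, and round its ratio up to a rational number. This gives:

**Corollary 5.** *For every fixed $\varepsilon>0$, the dual problem has a deterministic algorithm with performance $(1,\ln\Delta+2+\varepsilon)$.* □

## 4 The Algorithm

### 4.1 Overview of the Algorithm

The algorithm first buys a set $W$ of nodes. It then chooses a spanning tree in which every edge pays separately for any further upgrades it needs. An edge needing two upgrades always pays for one of them, whatever $W$ is. This convention adds at most OPT to the price of the optimal tree, and it makes the benefit of $W$ submodular.

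Initially the optimal tree has price at most $(\bar\Delta+1)\mathrm{OPT}$. We aim to spend about $\mathrm{OPT}\ln\bar\Delta$ on $W$, after which some tree of weight at most $D$ should have price about $2\,\mathrm{OPT}$. For this, the Lagrangian relaxation of the weight constraint must have a small value at every multiplier.

A greedy procedure can handle several multipliers at once, with an error that grows with their number and with the length of the run. We therefore use two phases. The first is long but needs only a constant number of multipliers. The second needs more multipliers but is short. For fixed $\varepsilon$, the total error is a logarithmic multiple of the largest node cost. Guessing a constant number of expensive nodes of $W^*$ compensates for it.

### 4.2 Algorithm and Performance Guarantee

**Theorem 6.** *For every fixed $\varepsilon>0$, Algorithm TWO PHASE UPGRADE runs in polynomial time and returns a set $W$ with*
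$$\mathrm{MST}(G,d_W)\le D\qquad\text{and}\qquad c(W)\le(\ln\bar\Delta+2+\varepsilon)\,\mathrm{OPT}.$$

We first introduce the objects the algorithm works with.

**Guesses.** A *guess* consists of a set $K\subseteq V$ and numbers $\gamma\ge1$, $B\ge1$ and $\Gamma\ge2$. Here $K$ stands for the expensive nodes of $W^*$. The numbers $\gamma$, $B$ and $\Gamma$ estimate the largest cost, the total cost and the average degree of the other nodes of $W^*$. A node is *admissible* if it lies in $K$ or costs at most $\gamma$. Put
$$U:=\{v\in V\setminus K: 0<c(v)\le\gamma\}.$$

**Links.** Replace each edge $e$ by the following parallel *links*:

- one link of length $d_0(e)$;
- for each admissible endpoint $v$, a link of length $d_1(e)$ with *owner* $v$;
- if both endpoints are admissible, then for each endpoint $v$ a link of length $d_2(e)$ whose owner is $v$ and whose *partner* is the other endpoint.

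A *link tree* is a spanning tree of this multigraph, and $\ell$ denotes length. For $W\subseteq U$, the *price* $p_W(a)$ of a link $a$ is the sum of two terms: the cost of its owner if the owner is in $U\setminus W$, and the cost of its partner if the partner is in $U$. Absent terms are zero, so $0\le p_W(a)\le2\gamma$.

Let $N(T)$ be the set of all owners and partners in a link tree $T$. For every $W\subseteq U$, the definitions give
$$\mathrm{MST}(G,d_{N(T)})\le\ell(T),\qquad c(N(T))\le c(K)+c(W)+p_W(T).\tag{1}$$

**The relaxation.** Put $D':=D+\frac12$. For $\lambda\ge0$ and $W\subseteq U$, let
$$h_\lambda(W):=\min_T\big[p_W(T)+\lambda(\ell(T)-D')\big],$$
where $T$ ranges over link trees. One MST computation evaluates $h_\lambda(W)$. For a set function $f$, write $\partial_vf(W):=f(W)-f(W\cup\{v\})$.

**Parameters.** Assume $\varepsilon\le1$ and let $\delta:=1/\lceil 11/\varepsilon\rceil$. Sections 4.3–4.6 use only that $1/\delta$ is a positive integer. Set
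$$L:=\lceil\log_2\Gamma\rceil,\qquad M:=\frac{4L}{\delta},\qquad R:=\frac{3LM}{\delta},\qquad \bar B:=\Big(1+\frac\delta L\Big)B.$$
Note that $\ln\Gamma\le L\le3\ln\Gamma$. An integer $\kappa=O(\delta^{-4})$, depending only on $\delta$, will be fixed in (7). Put $k:=60\kappa$.

Given a *scale* $\Lambda>0$, define
$$f_\lambda:=\frac{h_\lambda-B}{B},\qquad f_*:=\frac{h_{2\Lambda}+3B}{3B}.$$
For $0<\eta\le\delta/2$, let $S(\eta)$ consist of those numbers $\eta\Lambda(1+\delta)^j$, $j=0,1,\dots$, that are at most $2\Lambda$. Let $\mathcal F(\eta)$ be the family consisting of $f_*$ and the functions $f_\lambda$ with $\lambda\in S(\eta)$.

> **Algorithm TWO PHASE UPGRADE**
>
> 1. For every set of at most $k$ nodes of positive cost, record its union with all nodes of cost zero as a candidate.
> 2. For every set $K$ of exactly $k$ nodes of positive cost, put $\gamma:=\min_{v\in K}c(v)$. Try every $B\in\{4\kappa\gamma,(4\kappa+1)\gamma,\dots,(4\kappa+n)\gamma\}$, every multiple $\Gamma$ of $\delta$ in $[2,n]$, and every $\Lambda=2^i$, $i\in\mathbb Z$, in $[1/(2D'),(4M+2)B]$. For each choice do the following, and discard the choice if a step fails.
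>    - (a) $W_1:=\text{REDUCE}(\mathcal F(\delta/2),\ \emptyset,\ \min\{\Gamma,R\})$.
>    - (b) $W_2:=\text{REDUCE}(\mathcal F(1/R),\ W_1,\ 1)$.
>    - (c) Compute the link tree $T$ of Lemma 13 for $W_2$, and record $N(T)$ as a candidate.
> 3. Return a cheapest feasible candidate.

> **Procedure REDUCE$(\mathcal F,W,b)$**
>
> 1. Put $m:=|\mathcal F|$ and $q:=m/\delta$. Define $\Psi:=\sum_{f\in\mathcal F}\max\{f,0\}^q$.
> 2. While $f(W)>b$ for some $f\in\mathcal F$, add to $W$ a node $v\in U$ maximizing $\partial_v\Psi(W)/c(v)$. Fail if no node decreases $\Psi$.
> 3. Return $W$.

### 4.3 Properties of the Relaxation

**Lemma 7.** *The value $h_\lambda(W)$ is nonincreasing in $W$ and concave in $\lambda$. For $t\ge1$ and $W,Y\subseteq U$,*
$$h_{t\lambda}(W)\le t\,h_\lambda(W),\tag{2}$$
$$\sum_{v\in Y}\partial_vh_\lambda(W)\ge h_\lambda(W)-h_\lambda(Y).\tag{3}$$

**Proof.** Prices do not increase when $W$ grows, and a minimum of affine functions is concave. Inequality (2) holds because prices are nonnegative.

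For (3), let $A_s(W)$ be the set of links $a$ with $p_W(a)+\lambda\ell(a)\le s$. Let $\operatorname{rk}$ denote rank in the graphic matroid. Kruskal's algorithm shows that
$$h_\lambda(W)+\lambda D'=\int_0^\infty\big(n-1-\operatorname{rk}A_s(W)\big)\,ds.$$
The price of a link depends on $W$ only through its one owner. Hence
$$A_s(W\cup Y)=A_s(W)\cup\bigcup_{v\in Y}A_s(W\cup\{v\}).$$
By submodularity of the rank,
$$\operatorname{rk}A_s(W\cup Y)-\operatorname{rk}A_s(W)\le\sum_{v\in Y}\big(\operatorname{rk}A_s(W\cup\{v\})-\operatorname{rk}A_s(W)\big).$$
Integrate over $s$ and use $h_\lambda(W\cup Y)\le h_\lambda(Y)$. □

**Definition 8 (Valid Guess).** A guess is *valid* if there is a set $X\subseteq U$ with $c(X)\le B$ such that, for all $\lambda\ge0$,
$$h_\lambda(X)\le B-\lambda/2\qquad\text{and}\qquad h_\lambda(\emptyset)\le(\Gamma+1)B.$$

**Lemma 9.** *Suppose that all nodes of $W^*$ are admissible, and that $X:=W^*\cap U$ satisfies $c(X)\le B$ and $\sum_{v\in X}c(v)\deg_{T^*}(v)\le\Gamma B$. Then the guess is valid.*

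**Proof.** Root $T^*$ and turn it into a link tree $T$ as follows. An edge with no endpoint in $W^*$ becomes the link without an owner. An edge with one endpoint in $W^*$ becomes the $d_1$-link owned by that endpoint. An edge with both endpoints in $W^*$ becomes the $d_2$-link owned by the parent, with the child as partner.

Then $\ell(T)\le D=D'-\frac12$. No node is a partner more than once, so $p_X(T)\le c(X)\le B$. A node $v$ owns at most $\deg_{T^*}(v)$ links of $T$, so $p_\emptyset(T)\le B+\Gamma B$. Using $T$ in the definition of $h_\lambda$ gives both inequalities. □

### 4.4 Choosing the Multipliers

We choose the scale at which spending on upgrades first makes the relaxation strongly negative. Below this scale, the relaxation has a lower bound that allows interpolation. Just above it, a small fractional addition to $X$ makes the relaxation negative.

**Lemma 10.** *For a valid guess there is a power of two $\Lambda\in[1/(2D'),(4M+2)B]$ with the following properties.*

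1. *For every $W\subseteq U$,*
$$h_\Lambda(W)\ge-M(c(W)+B).\tag{4}$$
2. *There is a vector $x\in\mathbb R_{\ge0}^U$ with $\sum_vc(v)x_v\le\bar B$ such that every $f\in\{f_*\}\cup\{f_\lambda:\lambda\ge0\}$ satisfies $f(\emptyset)\le\Gamma$ and*
$$\sum_{v\in U}x_v\,\partial_vf(W)\ge f(W)\qquad\text{for all }W\subseteq U.\tag{5}$$

**Proof.** Condition (4) holds whenever $\Lambda\le1/D'$, since then $h_\Lambda\ge-\Lambda D'\ge-1$. It fails whenever $\Lambda>(4M+2)B$, since then
$$h_\Lambda(X)\le B-\Lambda/2<-2MB\le-M(c(X)+B).$$
Let $\Lambda$ be the largest power of two for which (4) holds for all $W$. It lies in the stated interval. By maximality, some $Y\subseteq U$ has $h_{2\Lambda}(Y)<-M(c(Y)+B)$. Put
$$\theta:=\frac{4B}{M(c(Y)+B)}\le1,\qquad x:=\mathbf 1_X+\theta\,\mathbf 1_Y.$$
Then $\sum_vc(v)x_v\le B+4B/M=\bar B$, and $\theta\,h_{2\Lambda}(Y)<-4B$.

All differences $\partial_vh_\lambda$ are nonnegative. So (3), applied to $X$, gives $\sum_vx_v\partial_vh_\lambda(W)\ge h_\lambda(W)-B$. This is (5) for $f_\lambda$. Since $x\ge(1-\theta)\mathbf 1_X+\theta\mathbf 1_Y$, it also follows from (3) that
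$$\sum_vx_v\partial_vh_{2\Lambda}(W)\ge h_{2\Lambda}(W)-(1-\theta)B-\theta h_{2\Lambda}(Y)\ge h_{2\Lambda}(W)+3B.$$
This is (5) for $f_*$. Finally, validity gives $f_\lambda(\emptyset)\le\Gamma$ and $f_*(\emptyset)\le(\Gamma+4)/3\le\Gamma$. □

We call this scale $\Lambda$ *critical*. The sets $X,Y$ and the vector $x$ occur only in the analysis.

**Lemma 11.** *Let $\Lambda$ be critical, $0<\eta\le\delta/2$ and $A\ge0$. If $h_\mu(W)\le A$ for all $\mu\in S(\eta)$, then*
$$h_\lambda(W)\le(1+\delta)\big(A+\eta M(c(W)+B)\big)\qquad\text{for all }\lambda\in[0,2\Lambda].$$

**Proof.** If $\lambda\ge\eta\Lambda$, some $\mu\in S(\eta)$ satisfies $\mu\le\lambda\le(1+\delta)\mu$. Then (2) gives $h_\lambda(W)\le(1+\delta)A$.

If $\lambda<\eta\Lambda$, write $\eta\Lambda=(1-t)\lambda+t\Lambda$ with $0<t\le\eta$. Concavity and (4) give
$$A\ge h_{\eta\Lambda}(W)\ge(1-t)h_\lambda(W)-\eta M(c(W)+B).$$
The claim follows because $1/(1-t)\le1/(1-\delta/2)\le1+\delta$. □

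### 4.5 Potential Function Argument

**Lemma 12.** *Let $\mathcal F$ be a family of $m$ nonincreasing set functions on $U$. Suppose they satisfy (5) for a common vector $x\ge0$ with $\sum_vc(v)x_v\le\bar B$. Let $0<b\le u$, and suppose $f(W_0)\le u$ for all $f\in\mathcal F$. Then $\text{REDUCE}(\mathcal F,W_0,b)$ does not fail, and the nodes it adds cost at most*
$$\Big(\bar B+\frac{m^2\gamma}{\delta}\Big)\Big(\ln\frac ub+\delta\Big)+\gamma.$$

**Proof.** Consider an iteration with current set $W$. Some $f(W)$ is positive, so $U\neq\emptyset$ by (5). Let $r:=\max_v\partial_v\Psi(W)/c(v)$.

Fix $f$ with $y:=f(W)>0$. For $v\in U$ put
$$y_v:=\max\{f(W\cup\{v\}),0\},\qquad z_v:=y^q-y_v^q.$$
Every term of $\Psi$ is nonincreasing, so $z_v\le\partial_v\Psi(W)\le r\gamma$. Hence $y_v^q\ge\max\{y^q-r\gamma,0\}$. We also have
$$z_v\ge q\,\frac{\partial_vf(W)}{y}\,y_v^q.$$
This is trivial if $y_v=0$. Otherwise $\partial_vf(W)=y-y_v$, and it follows from $y^q-y_v^q\ge qy_v^{q-1}(y-y_v)$ and $y_v\le y$. Combining these bounds with (5),
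$$\sum_vx_vz_v\ge q\max\{y^q-r\gamma,0\}\ge q(y^q-r\gamma).$$

Summing over all $f$ with $f(W)>0$, we obtain
$$r\bar B\ge\sum_vx_v\partial_v\Psi(W)\ge q\Psi(W)-qmr\gamma.$$
Thus $r\ge q\Psi(W)/(\bar B+mq\gamma)>0$. The iteration does not fail, and the chosen node $v$ satisfies
$$\Psi(W\cup\{v\})\le\Psi(W)\exp\Big(-\frac{q\,c(v)}{\bar B+mq\gamma}\Big).\tag{6}$$

Initially $\Psi\le mu^q$, and before the last iteration $\Psi>b^q$. By (6), all added nodes but the last together cost at most
$$(\bar B+mq\gamma)\Big(\ln\frac ub+\frac{\ln m}{q}\Big).$$
The last node costs at most $\gamma$. Substituting $q=m/\delta$ completes the proof. □

### 4.6 Finding the Final Tree

We include the argument of [RG96] in the form that we need.

**Lemma 13.** *Suppose some link tree has length at most $D$. Given $W\subseteq U$, one can find in polynomial time a link tree $T$ with*
$$\ell(T)\le D\qquad\text{and}\qquad p_W(T)\le\max_{\lambda\ge0}h_\lambda(W)+2\gamma.$$

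**Proof.** The function $\lambda\mapsto h_\lambda(W)$ is concave and piecewise linear, and it tends to $-\infty$. It has a maximizer $\mu$ that is zero or a breakpoint. At a breakpoint, two links of different lengths have equal weight under $p_W+\mu\ell$. So $\mu$ can be found among $O(|E|^2)$ values.

Among the MSTs for $p_W+\mu\ell$, let $T^-$ have minimum length and $T^+$ maximum length. Both are found by breaking ties in Kruskal's algorithm. The right derivative at $\mu$ is $\ell(T^-)-D'\le0$, so $\ell(T^-)\le D$. If $\mu=0$, then $p_W(T^-)=h_0(W)$, and we return $T^-$.

Otherwise the left derivative is $\ell(T^+)-D'\ge0$. The MSTs are the bases of a matroid, so we can pass from $T^+$ to $T^-$ through MSTs by at most $n-1$ single exchanges. Let $T$ be the first tree in this sequence with $\ell(T)\le D$, and let $T'$ be its predecessor. Lengths are integers, so $\ell(T')>D'$, and therefore $p_W(T')\le h_\mu(W)$. One exchange raises the price by at most $2\gamma$. □

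### 4.7 Cost of the Two Phases

Let $m_1:=|\mathcal F(\delta/2)|$ and $m_2:=|\mathcal F(1/R)|$, and put
$$J:=\frac{m_1^2(L+1)}{\delta}+\frac{m_2^2(\ln R+1)}{\delta}+2.$$
We have $m_1=O(\delta^{-1}\ln(4/\delta))$, $m_2=O(\delta^{-1}\ln R)$ and $R=12L^2/\delta^2$. Moreover, $\ln^2(4/\delta)=O(1/\delta)$ and $\ln^3R=O(\sqrt R)=O(L/\delta)$. It follows that $J=O(\delta^{-4}L)$, with an absolute implied constant. Since $L\le3\ln\Gamma$, we can fix a positive integer $\kappa=O(\delta^{-4})$ such that
$$J+2\le\kappa\ln\Gamma\qquad\text{for all }\Gamma\ge2.\tag{7}$$

**Lemma 14.** *Suppose the guess is valid, $B\ge4\kappa\gamma$, and $\Lambda$ is critical. Then Steps 2(a)–(c) record a feasible candidate of cost at most*
$$c(K)+(\ln\Gamma+2+10\delta)B+\kappa\gamma\ln\Gamma.$$

**Proof.** Let $b:=\min\{\Gamma,R\}$, and define
$$C_1:=\Big(\bar B+\frac{m_1^2\gamma}\delta\Big)\Big(\ln\frac\Gamma b+\delta\Big)+\gamma,\qquad C_2:=\Big(\bar B+\frac{m_2^2\gamma}\delta\Big)(\ln b+3\delta)+\gamma.$$
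We have $\ln\Gamma\le L$, $\delta\le1/11$ and $J\gamma\le\kappa\gamma L\le LB/4$. Therefore
$$C_1+C_2\le\bar B(\ln\Gamma+4\delta)+J\gamma\le(\ln\Gamma+6\delta)B+J\gamma\le2LB.\tag{8}$$
In particular, every $W$ with $c(W)\le C_1+C_2$ satisfies
$$M(c(W)+B)\le3LMB=\delta RB.\tag{9}$$

*First phase.* By Lemma 10, we may apply Lemma 12 with $u=\Gamma$. So Step 2(a) succeeds, and $c(W_1)\le C_1$. We claim that
$$f(W_1)\le(1+\delta)^2b\qquad\text{for all }f\in\mathcal F(1/R).\tag{10}$$
If $b=\Gamma$, this follows from $f(W_1)\le f(\emptyset)\le\Gamma$.

Suppose $b=R$. The function $f_*$ belongs to both families, so $f_*(W_1)\le R$. For the other functions, apply Lemma 11 with $\eta=\delta/2$ and $A=(R+1)B$. Together with (9), it gives, for all $\lambda\in[0,2\Lambda]$,
$$h_\lambda(W_1)\le(1+\delta)\Big(R+1+\frac{\delta^2R}2\Big)B\le(1+\delta)^2RB.$$
The last step uses $1\le\delta R/2$. This proves (10).

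*Second phase.* By (10), Lemma 12 applies with $u=(1+\delta)^2b$ and target 1. So Step 2(b) succeeds, and $c(W_2)\le C_1+C_2$. Lemma 11, with $\eta=1/R$ and $A=2B$, and (9) now yield
$$h_\lambda(W_2)\le(1+\delta)(2+\delta)B\le(2+4\delta)B\qquad(0\le\lambda\le2\Lambda).$$
Furthermore, $f_*(W_2)\le1$ means that $h_{2\Lambda}(W_2)\le0$. By (2), $h_\lambda(W_2)\le0$ for all $\lambda\ge2\Lambda$.

*Completion.* Since $h_\lambda(W_2)$ is bounded above, some link tree has length at most $D$. Lemma 13 gives such a tree $T$ with $p_{W_2}(T)\le(2+4\delta)B+2\gamma$. By (1) and (8), the set $N(T)$ is feasible and
$$c(N(T))\le c(K)+(\ln\Gamma+2+10\delta)B+(J+2)\gamma.$$
Now apply (7). □

### 4.8 Guessing the Expensive Nodes

**Proof of Theorem 6.** Apart from the $n^{O(k)}$ enumerated sets, the number of choices in Step 2 is polynomial in the input length. Each call of REDUCE makes at most $n$ iterations. For fixed $\varepsilon$, both $m$ and $q$ are $O(\log n)$, so all numbers are rationals of polynomial length. The algorithm therefore runs in polynomial time.

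If $W^*$ has at most $k$ nodes of positive cost, Step 1 records an optimal set. Otherwise let $K$ consist of $k$ most expensive nodes of $W^*$. Then all of $W^*$ is admissible, and $c(K)\ge60\kappa\gamma$. The set $X:=W^*\cap U$ has cost $\mathrm{OPT}-c(K)$, which is at most $n\gamma$. Hence the algorithm tries
$$B:=\big(\lceil c(X)/\gamma\rceil+4\kappa\big)\gamma.$$
For this value,
$$\mathrm{OPT}-B\le c(K),\qquad B+\kappa\gamma\le c(X)+6\kappa\gamma\le\mathrm{OPT}-\tfrac9{10}c(K).\tag{11}$$

Let $\Gamma\ge2$ be the least multiple of $\delta$ with $\Gamma B\ge\sum_{v\in X}c(v)\deg_{T^*}(v)$. The sum is at most $nB$, so $\Gamma\le n$ and the algorithm tries $\Gamma$. The sum is also at most $\bar\Delta\,\mathrm{OPT}$, and $\bar\Delta\,\mathrm{OPT}/B\ge2$ by (11). Thus
$$\Gamma\le(1+\delta)\bar\Delta\,\mathrm{OPT}/B.\tag{12}$$

The guess is valid by Lemma 9, and the critical scale is among those tried. Put $\rho:=\ln\bar\Delta+2+11\delta$. By Lemma 14, (12) and $\kappa\gamma\le B/4$, some feasible candidate costs at most
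$$c(K)+(B+\kappa\gamma)(\ln\Gamma+2+10\delta)\le c(K)+\rho(B+\kappa\gamma)+\tfrac54B\ln\frac{\mathrm{OPT}}B.$$
Since $B\ln(\mathrm{OPT}/B)\le\mathrm{OPT}-B$, the inequalities (11) bound this by
$$\rho\,\mathrm{OPT}+\Big(\frac94-\frac9{10}\rho\Big)c(K).$$
The second term is negative because $\rho>2+\ln2>5/2$. Finally, $11\delta\le\varepsilon$. □

### 4.9 A Version without Enumeration

**Theorem 15.** *For $\Delta\ge3$, performance $(\ln\Delta+O(\ln\ln\Delta),\,1)$ is achieved with $K=\emptyset$ and a single greedy phase for each choice of $B$ and $\Lambda$.*

**Proof.** First test whether the nodes of cost zero suffice. If they do not, take $\delta=1$, $\Gamma=\Delta$ and $\gamma=B$. Let $B$ run through the powers of $1+1/L$ in $[1,2c(V)]$, and try $\Lambda$ as before. Discard runs that cannot make progress, and return the cheapest feasible result.

Consider the run with $\mathrm{OPT}\le B\le(1+1/L)\mathrm{OPT}$ and critical $\Lambda$. The guess is valid by Lemma 9. The family $\mathcal F(1/R)$ has $m=O(\ln L)$ members. Let $\Psi:=\sum_f\max\{f,0\}$ over this family. Start from $W=\emptyset$, and repeat the following while $\Psi(W)>1$.

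- If some node turns a positive value $f(W)$ into a nonpositive one, add it. This happens at most $m$ times, at a total cost of at most $mB$.
- Otherwise add a node maximizing $\partial_v\Psi(W)/c(v)$. In this case $\partial_v\Psi(W)=\sum_{f(W)>0}\partial_vf(W)$ for all $v$. By (5), the maximum is at least $\Psi(W)/\bar B$. As in (6), these steps cost at most $\bar B\ln(m\Delta)+B$ in total.

The final set has $c(W)\le(\ln\Delta+O(\ln L))\mathrm{OPT}=O(LB)$, and $f(W)\le1$ for all $f\in\mathcal F(1/R)$. Since $M/R=1/(3L)$, Lemma 11 bounds $h_\lambda(W)$ from above by $O(B)$ on $[0,2\Lambda]$. For larger $\lambda$, we have $h_\lambda(W)\le0$ by $f_*(W)\le1$ and (2). Lemma 13 and (1) give a feasible set of cost at most $c(W)+O(B)$. □

## 5 Hardness Result

The reduction in [KM+99] uses a node adjacent to all others. To obtain a bound in terms of $\Delta$, we start from the following theorem of Trevisan.

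**Theorem 16 ([Tre01]).** *There is a constant $C'$ such that, for every sufficiently large fixed $s$, it is NP-hard to approximate unweighted Set Cover with sets of size at most $s$ within $\ln s-C'\ln\ln s$.*

**Theorem 17.** *There is a constant $C_0$ such that the following holds for every sufficiently large fixed $\Delta$ and every function $\beta$. Unless $\mathsf P=\mathsf{NP}$, the Upgrading MST Problem on graphs of maximum degree at most $\Delta$ has no algorithm with performance $(\ln\Delta-C_0\ln\ln\Delta,\ \beta(n))$. This holds even for unit costs and weights in $\{0,1\}$.*

**Proof.** Take a Set Cover instance with sets of size at most $s=\Delta-2$. Create a node for each set $S$, and join these nodes by a path. For each element $u$, create a node $(u,S)$ for every set $S$ containing $u$, and join these nodes by a path too. All path edges have $d_0=d_1=d_2=0$.

Join $S$ to each node $(u,S)$ by an edge with $d_0=1$ and $d_1=d_2=0$. Give every node cost 1 and set $D=0$. The maximum degree is at most $\Delta$.

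A node set is feasible exactly when, for each element $u$, it contains $S$ or $(u,S)$ for some set $S\ni u$. Every cover is therefore feasible. Conversely, replacing each chosen node $(u,S)$ by $S$ turns a feasible set into a cover of no larger size.

Since $D=0$, the factor $\beta(n)$ does not relax the constraint. So any ratio for these instances transfers to Set Cover. Theorem 16 with $s=\Delta-2$ gives the claim for a suitable $C_0$. □

An additive gap of $O(\ln\ln\Delta)$ remains between Theorems 6 and 17.
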